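\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[Singular Exponents and Local Multilevel Preconditioners]
{Singular Exponents and the Spectrum of Local Multilevel Preconditioners
for Jump Coefficients on Bisection Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the eigenvalue distribution of the local BPX and $V$-cycle
preconditioners for linear finite elements on bisection grids in two and three
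dimensions, for a diffusion coefficient that is constant on the elements of a
fixed initial triangulation. Up to factors independent of the coefficient and of
the refinement, the small eigenvalues are the sums $\gamma^2+\nu$. Here $\gamma$
is a singular exponent of the differential operator at an initial vertex (in 2D)
or edge (in 3D), and $\nu$ is an eigenvalue of a tree that depends only on the
grid. In 3D this holds up to a shift of the index by the number of floating
subdomains. Hence the supremum of the effective condition number over all grids
is comparable to $\max\{1,\gamma_{\min}^{-2}\}$. We also prove that, for every
such coefficient and every grid, there is a right-hand side for which the
preconditioned conjugate gradient method needs a number of steps proportional to
the square root of the effective condition number to halve the error.
\end{abstract}
\maketitle

\section{Introduction}

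In this article we show that the convergence rate of local multilevel methods for
interface problems is governed by the singularities of the differential equation.
The model problem is
\begin{equation}\label{eq:model}
-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad
a\,\partial_nu=0\ \text{ on }\partial\Omega\setminus\Gamma_D,
\end{equation}
where $\Omega\subset\mathbb R^d$, $d=2,3$, and $a$ is a positive constant on each
element of an initial triangulation $\T_0$. The contrast $J(a)=\max a/\min a$ is
arbitrary. We use linear elements on a grid $\T$ obtained from $\T_0$ by local
bisection. Let $A$ be the discrete operator, and let $B$ be the local BPX or
$V$-cycle preconditioner of Chen, Holst, Xu and Zhu \cite{CHXZ}, which smooths at
each new vertex and its two parents.

For a fixed coefficient, multigrid can be analyzed without elliptic regularity
\cite{BPWX}, and it converges uniformly on bisection grids \cite{CNX}. The
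dependence on the coefficient is less well understood. On uniformly refined grids,
bounds independent of $J(a)$ hold for quasi-monotone coefficients \cite{DSW}.
Oswald \cite{Os} found the worst behavior of BPX over all coefficients, and Xu and
Zhu \cite{XZ} showed that a fixed number of eigenvalues is responsible for all but
a logarithmic part of it. On bisection grids, \cite{CHXZ} gives
\begin{equation}\label{eq:old}
\kappa_{m_0}(BA):=\lambda_{\max}(BA)/\lambda_{m_0+1}(BA)\le CL^2,
\end{equation}
where $m_0$ is the number of floating subdomains and $L$ is the largest generation
in $\T$; see also \cite{CXZ}. Recent analyses of adaptive solvers have no
dependence on $L$ or on the polynomial degree, but their constants depend on the
coefficient \cite{IMPS,HMP}.

These results are upper bounds or worst case examples. They do not give the rate
for a given coefficient on a given grid. This matters in adaptive computations,
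where $L$ itself grows with $J(a)$. Near a vertex of $\T_0$ in 2D, or an edge in
3D, solutions of \eqref{eq:model} contain terms $\rho^\gamma g(\theta)$. The
\emph{singular exponents} $\gamma$ limit the Sobolev regularity and may be
arbitrarily small \cite{Ke,CDN,Pe}. We call these vertices and edges
\emph{ridges}. Quasi-monotonicity is known to keep the exponents away from zero
\cite{Pe}, so the same hypothesis has served both regularity theory and multigrid
theory.

We prove that the two theories measure the same quantity. To each ridge $S$ we
attach its exponents $\gamma_{S,i}$, which do not depend on the refinement, and
the eigenvalues $\nu_{S,k}$ of its refinement tree, which do not depend on $a$.
Put $m_*=0$ for $d=2$ and $m_*=m_0$ for $d=3$. The following statements hold for
every $a$ and every $\T$.
\begin{enumerate}
\item The small eigenvalues of $BA$ are comparable, one by one and up to a shift
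of the index by at most $m_*$, to the numbers $\gamma_{S,i}^2+\nu_{S,k}$
(Theorem~\ref{th:spec}). Moreover,
\[
\kappa_{m_*}(BA)\eqsim\max\Big\{1,\ \max_S\frac1{\gamma_{S,1}^2+\nu_{S,1}}\Big\}.
\]
\item There is a right-hand side for which the preconditioned conjugate gradient
(PCG) method needs at least $c\,\kappa_{m_*}(BA)^{1/2}$ steps to halve the error
(Theorem~\ref{th:pcg}).
\end{enumerate}
Thus, for a family of coefficients, $\kappa_{m_*}(BA)$ is bounded uniformly over
all grids if and only if the ridge exponents are bounded below. This in turn is
equivalent to quasi-monotonicity around ridges, up to a bounded factor. For
Kellogg's checkerboard in 2D, every grid that approximates the leading singular
function with relative error $1/2$ has $\kappa(BA)\eqsim J(a)$. On those grids the
condition number is of the same order as the bound for a Poisson preconditioner
that ignores $a$.

The first result rests on a comparison of the multilevel norm with the energy plus
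a Hardy-type term at the ridges, in which the variables separate. The second does
not follow from the first, since eigenvalues known up to constant factors could
still form a few tight clusters. We prove it by showing that PCG carries
information across only a bounded number of levels per step.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:ridge} treats the
neighborhood of a ridge, and Section~\ref{sec:dec} the space decomposition. The
main theorems are in Section~\ref{sec:main}, and Section~\ref{sec:ex} contains
examples. We write $x\lesssim y$ for $x\le Cy$, and $x\eqsim y$ if also
$y\lesssim x$. All constants, including those in $O(1)$, depend only on $\T_0$,
$\Gamma_D$ and the bisection rule.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Problem}
Let $\Omega$ be a bounded Lipschitz polygon or polyhedron with a conforming
simplicial triangulation $\T_0$. Elements are closed, $K$ always denotes an
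element of $\T_0$, and $a_K>0$ is the value of $a$ in $K$. A face is a
subsimplex of dimension $d-1$. The set $\Gamma_D$ is a nonempty union of closed
boundary faces of $\T_0$. We put
\[
A(u,v)=\int_\Omega a\nabla u\cdot\nabla v,\qquad \|v\|_A^2=A(v,v),\qquad
\|v\|_{0,a}^2=\int_\Omega av^2 .
\]
A further subscript restricts the domain of integration. Subdomains are
face-connected unions of elements of $\T_0$ that partition $\Omega$ and on which
$a$ is constant. Of these, $m_0$ are \emph{floating}, that is, have no face in
$\Gamma_D$. If $v$ vanishes on $\Gamma_D$ and has mean zero on each floating
subdomain, the Poincar\'e--Friedrichs inequality gives
\begin{equation}\label{eq:PF}
\|v\|_{0,a}\lesssim\|v\|_A .
\end{equation}

\subsection{Bisection Grids}
As in \cite{CHXZ}, we assume throughout that the bisection rule produces shape
regular elements and that all uniform refinements $\overline\T_g$ of $\T_0$ are
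conforming. By a grid we mean a conforming refinement $\T$ of $\T_0$. Each grid is
the end of a sequence of grids $\T_0,\T_1,\dots,\T_N=\T$, in which $\T_i$ arises
from $\T_{i-1}$ by bisecting all elements around one edge \cite{CNX}. This edge
has midpoint $p_i$ and end points $p_{l_i},p_{r_i}$. We fix any such sequence.

An element $\tau$ of generation $g$ has diameter $h_\tau\eqsim2^{-g/d}$. Touching
elements of a grid have comparable diameters. So the piecewise linear interpolant
of the local mesh size has a bounded gradient, and by convexity of $K$,
\begin{equation}\label{eq:grade}
h_\tau\lesssim h_{\tau'}+\dist(\tau,\tau')\qquad
\text{for }\tau,\tau'\in\T\text{ in the same }K .
\end{equation}
Let $\V$ be the space of continuous piecewise linear functions on $\T$ that vanish
on $\Gamma_D$. We assume $\dim\V>m_*$.

\subsection{Preconditioned Conjugate Gradient Method}
The operator $BA$ is self-adjoint with respect to $A(\cdot,\cdot)$. Let
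$\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues, with a fixed $A$-orthonormal
basis of eigenvectors, and let $\kappa_m(BA)=\lambda_{\max}/\lambda_{m+1}$ and
$\kappa=\kappa_0$. We run PCG for $Au=b$ in exact arithmetic from $u_0=0$, and use
the following standard facts \cite{Sa}. The error is $u-u_k=p(BA)u$, where $p$ is
a polynomial of degree at most $k$ with $p(0)=1$. If $u$ is $A$-orthogonal to the
first $m$ eigenvectors, then the roots of $p$ lie in
$[\lambda_{m+1},\lambda_{\max}]$ and
\begin{equation}\label{eq:cg}
\|u-u_k\|_A\le2\exp\big(-2k\,\kappa_m(BA)^{-1/2}\big)\|u\|_A .
\end{equation}

\section{Local Separation of Variables}\label{sec:ridge}

\subsection{Notation on Ridges}
A \emph{ridge} is a subsimplex $S$ of $\T_0$ of dimension $d-2$. The angles
$\theta$ around $S$ that point into $\overline\Omega$ form a circle or an arc
$\Theta_S$, divided into sectors $\Theta_K$, $K\supset S$. Let
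$(g,w)_\Theta=\int_{\Theta_S}agw\,d\theta$, with norm $\|\cdot\|_\Theta$.
Consider the eigenvalue problem
\[
(g',w')_\Theta=\gamma^2(g,w)_\Theta\quad\text{for all }w
\]
in the space of $H^1(\Theta_S)$ functions that vanish at the ends belonging to
Dirichlet faces. Such an end exists exactly when $S\subset\Gamma_D$. Otherwise we
discard the constant eigenfunction. The remaining eigenvalues define the
\emph{singular exponents} $0<\gamma_{S,1}\le\gamma_{S,2}\le\cdots$, with
orthonormal eigenfunctions $g_{S,i}$.

Every sector has opening less than $\pi$, so the Rayleigh quotient exceeds $1$ on
functions with mean zero on each sector. Hence only $O(1)$ exponents are at most
$1$. For these, $g_{S,i}$ and $g_{S,i}'$ solve $w''=-\gamma_{S,i}^2w$ on each
sector, so their maximum there is bounded by a constant times their $L^2$ norm:
\begin{equation}\label{eq:gsup}
a_K\sup_{\Theta_K}|g_{S,i}|^2\lesssim1,\qquad
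a_K\sup_{\Theta_K}|g_{S,i}'|^2\lesssim\gamma_{S,i}^2\qquad(\gamma_{S,i}\le1).
\end{equation}

Next we record how $\T$ is refined at $S$.
\begin{itemize}
\item For $d=3$, parametrize $S$ affinely by $t\in[0,1]$. The \emph{cells} of
level $n\ge0$ are the dyadic intervals of length $2^{-n}$. A cell is
\emph{active} if its midpoint is a vertex of $\T$. Let $L_S$ be the number of
levels that contain active cells.
\item For $d=2$, there is one cell of each level $n\ge0$, located at the point
$S$. It is active if $n<L_S:=\lceil g/2\rceil$, where $g$ is the largest
generation of an element of $\T$ at $S$. The variable $t$ is then to be omitted
from all formulas.
\end{itemize}
A cell $I$ of level $n$ has size $h_I=2^{-n}$, weight $|I|=h_I^{d-2}$, midpoint
$x_I\in S$ and parent $\hat I$. The root has a fictitious parent. A \emph{leaf} is
an inactive cell that is the root or has an active parent. For $d=3$ the leaves
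are the edges of $\T$ in $S$.

A function $y$ on the active cells is extended by zero to all other cells and to
the parent of the root. With $\Delta y(I)=y(I)-y(\hat I)$, we set
\[
|y|_S^2=\sum_I|I|\,|\Delta y(I)|^2,\qquad
\|y\|_{S,n}^2=\sum_{I\text{ of level }n}|I|\,y(I)^2,\qquad
\|y\|_S^2=\sum_n\|y\|_{S,n}^2 .
\]
Let $\nu_{S,1}\le\nu_{S,2}\le\cdots$ be the eigenvalues of $|y|_S^2$ relative to
$\|y\|_S^2$. There is one for each active cell, and we put $\nu_{S,1}=\infty$ if
there are none. If $y_n(t)$ is the value on the cell of level $n$ containing $t$,
then
\begin{equation}\label{eq:slice}
|y|_S^2=\int_0^1\sum_{n\ge0}(y_n-y_{n-1})^2\,dt,\qquad
\|y\|_S^2=\int_0^1\sum_{n\ge0}y_n^2\,dt .
\end{equation}
Hence $\nu_{S,1}\gtrsim L_S^{-2}$. For $d=2$,
\begin{equation}\label{eq:nu2}
\nu_{S,k}=4\sin^2\frac{k\pi}{2L_S+2}\eqsim\frac{k^2}{L_S^2},\qquad1\le k\le L_S .
\end{equation}

Finally, let $\sigma_1\le\sigma_2\le\cdots$ list, with multiplicity, all numbers
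$\gamma_{S,i}^2+\nu_{S,k}$ that are less than $1$, followed by infinitely many
ones. We put
\begin{equation}\label{eq:R}
R=\sigma_1^{-1/2}=\max\Big\{1,\ \max_S(\gamma_{S,1}^2+\nu_{S,1})^{-1/2}\Big\}.
\end{equation}

\subsection{Technical Lemmas}
Young's inequality for convolutions gives
\begin{equation}\label{eq:hardy}
\sum_{n\ge0}2^{-n}\Big(\sum_{j\le n}|b_j|\Big)^2\lesssim\sum_{j\ge0}2^{-j}b_j^2 .
\end{equation}
Let $\delta(I)$ be the oscillation of $y$ over $I$, $\hat I$ and, if $d=3$, their
left and right neighbors on the respective levels. A missing neighbor has the
value zero.

\begin{lemma}\label{lm:tree}
We have $\sum_I|I|\delta(I)^2\lesssim|y|_S^2$. If $d=3$, then
$\sum_{I\in\mathcal C}|I|y(I)^2\lesssim|y|_S^2$ for every chain $\mathcal C$ of
nested cells.
\end{lemma}
\begin{proof}
There is nothing to prove for $d=2$. For $d=3$ the second claim is
\eqref{eq:hardy}. For the first, fix a dyadic point of $[0,1]$. The difference
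between the two values of level $n$ adjacent to this point is at most the sum of
$|\Delta y|$ over the cells of level at most $n$ that end at the point. Apply
\eqref{eq:hardy} and sum over all dyadic points. Each cell is counted twice.
\end{proof}

\begin{lemma}\label{lm:bump}
If $R$ exceeds a suitable constant, there are a ridge $S$ with
$\gamma_{S,1}\le1/R$, a level $n_*$ and a space $\mathcal Y$ of functions on the
active cells of $S$, of dimension $m_*+1$, such that
\[
\E(y):=|y|_S^2+\gamma_{S,1}^2\|y\|_S^2\lesssim R^{-1}\|y\|_{S,n_*}^2
\qquad\text{for all }y\in\mathcal Y .
\]
Moreover, $\sigma_{m_*+1}\lesssim\sigma_1$ for every value of $R$.
\end{lemma}
\begin{proof}
Let $S$ attain the maximum in \eqref{eq:R}, and let $y^0$ be an eigenvector for
$\nu_{S,1}$. With $\ell=\lceil R\rceil$, put
$\chi_j(n)=\cos(\pi(n-j\ell)/(2\ell))$ for $|n-j\ell|\le\ell$ and $\chi_j(n)=0$
otherwise. Then $\sum_j\chi_j^2=1$, and by \eqref{eq:slice},
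\[
\sum_j\E(\chi_jy^0)\lesssim\E(y^0)+\ell^{-2}\|y^0\|_S^2
\lesssim R^{-2}\sum_j\|\chi_jy^0\|_S^2 .
\]
So there is a function $y$, supported on at most $2\ell$ levels, with $\|y\|_S=1$
and $\E(y)\lesssim R^{-2}$. On some level, $\|y\|_{S,n_*}^2\ge1/(2\ell)$. For
$d=2$ we take $\mathcal Y=\operatorname{span}\{y\}$.

For $d=3$, Lemma~\ref{lm:tree} gives $|I|y(I)^2\lesssim R^{-2}$ for each cell. For
large $R$ we can therefore group the cells of level $n_*$ into intervals
$J_0,\dots,J_{m_*}$, each contributing at least $c/R$ to $\|y\|_{S,n_*}^2$. Let
$z_j(I)=y(I)$ if $I\subset J_j$, and $z_j(I)=0$ otherwise. Then
$|\Delta z_j(I)|\le|\Delta y(I)|$, unless an end point of $J_j$ is interior to
$\hat I$. In that case we add $|y(\hat I)|$ to the bound. These parents form two
chains, so $\E(z_j)\lesssim R^{-2}$ by Lemma~\ref{lm:tree}. The $z_j$ have
disjoint supports, and their span has the required property.

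By \eqref{eq:slice} and telescoping, $\|y\|_{S,n_*}^2\le2|y|_S\|y\|_S$. Thus
$\E(y)\lesssim R^{-2}\|y\|_S^2$ on $\mathcal Y$, and the minimax principle gives
$\sigma_{m_*+1}\lesssim R^{-2}$. For bounded $R$ this is trivial.
\end{proof}

\subsection{Stable Restriction and Extension}
We use cylindrical coordinates $(t,\rho,\theta)$, where $c_0\rho$ is the distance
to the affine hull of $S$ and $c_0$ is a small constant. Let $Z_S$ be the set with
$\theta\in\Theta_S$ and $0<\rho<16\min\{t,1-t\}$ if $d=3$, or $0<\rho<2$ if $d=2$.
For a cell $I$ put
\[
W_I=\{t\text{ in the middle half of }I,\ \tfrac34h_I\le\rho\le h_I\},\qquad
O_I=W_I\times\Theta_S\subset Z_S .
\]
We choose $c_0$ so small that the sets $Z_S$ are disjoint, that $Z_S$ meets only
those faces of $\T_0$ which contain $S$, and that its part with
$\theta\in\Theta_K$ lies in $K$. By shape regularity we may also require, for all
grids at once, that the ring $O_I$ of a leaf $I$ is covered by the elements of
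$\T$ containing $x_I$. These elements have diameter $\eqsim h_I$.

Let $X_I(v)(\theta)$ be the mean of $v(\cdot,\cdot,\theta)$ over $W_I$ with
respect to $dt\,d\rho$. Put $Y_I(v)=X_I(v)$ if $S\subset\Gamma_D$. Otherwise let
$Y_I(v)$ be the $(\cdot,\cdot)_\Theta$-orthogonal projection of $X_I(v)$ onto the
complement of the constants. These maps do not depend on $\T$. For continuous $v$
vanishing on $\Gamma_D$,
\begin{equation}\label{eq:Y}
|I|\,\|Y_I(v)\|_\Theta^2\lesssim h_I^{-2}\|v\|_{0,a,O_I}^2,\qquad
\|Y_I(v)\|_\Theta\le\|X_I(v)-v(x_I)\|_\Theta .
\end{equation}
The Hardy-type term announced in the introduction is
\[
\Hh(v)=\sum_S\sum_{I\text{ active}}|I|\,\|Y_I(v)\|_\Theta^2 .
\]

\begin{lemma}[Restriction]\label{lm:res}
For every ridge and every $v\in\V$, the functions $Y_I=Y_I(v)$ satisfy
\[
\sum_I|I|\,\|Y_I'\|_\Theta^2+\sum_{I\ne\mathrm{root}}|I|\,\|Y_I-Y_{\hat I}\|_\Theta^2
+\sum_{I\ \mathrm{leaf}}|I|\,\|Y_I\|_\Theta^2\lesssim\|v\|_A^2 .
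\]
\end{lemma}
\begin{proof}
Since $|\partial_\theta v|\lesssim\rho|\nabla v|$, each term of the first sum is
bounded by $C\|v\|_{A,O_I}^2$, and the rings are disjoint. Let $\widehat W_I$ be
the convex hull of $W_I\cup W_{\hat I}$. On it $\rho\eqsim h_I$, so the Poincar\'e
inequality for fixed $\theta$ gives
\[
|I|\,|X_I(\theta)-X_{\hat I}(\theta)|^2\lesssim
\int_{\widehat W_I}|\nabla v|^2\rho\,dt\,d\rho .
\]
Multiply by $a$ and integrate in $\theta$. The sets
$\widehat W_I\times\Theta_S\subset Z_S$ have bounded overlap, which bounds the
second sum. For a leaf, $v$ is affine on each element $\tau\ni x_I$. By
\eqref{eq:Y}, $|I|\|Y_I\|_\Theta^2\lesssim\sum_{\tau\ni x_I}\|v\|_{A,\tau}^2$.
Each $\tau$ occurs $O(1)$ times.
\end{proof}

\begin{lemma}[Extension]\label{lm:ext}
Let $\gamma=\gamma_{S,i}\le1$ and $g=g_{S,i}$. There is a linear map
$y\mapsto v\in\V$ such that
\[
\|v\|_A^2+\sum_{I\ \mathrm{active}}|I|\,\|Y_I(v)-y(I)g\|_\Theta^2
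\lesssim|y|_S^2+\gamma^2\|y\|_S^2 .
\]
The sum includes the active cells of the other ridges, where $y(I)g$ is read as
zero.
\end{lemma}
\begin{proof}
For $d=3$, let $\tilde y_n(t)$ be the continuous function that equals $y(I)$ on
the middle half of each cell $I$ of level $n$, vanishes outside
$[2^{-n-3},1-2^{-n-3}]$, and is affine in the gaps. For $d=2$ let
$\tilde y_n=y_n$. Let $F(t,\rho)$ equal $\tilde y_n(t)$ for
$\frac342^{-n}\le\rho\le2^{-n}$, vanish for $\rho\ge\frac32$, and interpolate
linearly in $\rho$ in between. Then $F=0$ for small $\rho$. The function
$w=F(t,\rho)g(\theta)$ is supported in $Z_S$. Its extension by zero is continuous,
is Lipschitz on each $K$, and vanishes on $\Gamma_D$. Also $Y_I(w)=y(I)g$. Let $v$
be its nodal interpolant. With $\ell_\tau=\|\nabla w\|_{L^\infty(\tau)}$, we have
\begin{equation}\label{eq:lip}
|\nabla v|\lesssim\ell_\tau,\qquad|v-w|\lesssim h_\tau\ell_\tau
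\qquad\text{on }\tau\in\T .
\end{equation}

The boxes $U_{I,K}=I\times[\frac34h_I,\frac32h_I]\times\Theta_K$ cover the support
of $w$. On such a box, $|\nabla F|\lesssim\delta(I)/h_I$ and
$|F|\le|y(I)|+\delta(I)$. By \eqref{eq:gsup},
\[
a_K|\nabla w|^2\lesssim h_I^{-2}\big(\delta(I)^2+\gamma^2y(I)^2\big)
\qquad\text{on }U_{I,K}\cap K .
\]
If the right side is nonzero, one of the cells defining $\delta(I)$ is active.
Then $K$ contains an element of diameter $\lesssim h_I$ within distance
$\lesssim h_I$ of the box. By \eqref{eq:grade}, all elements in $K$ that meet the
box have diameter $\lesssim h_I$, so their total volume is $\lesssim h_I^d$. With
Lemma~\ref{lm:tree} we obtain
\begin{equation}\label{eq:lipsum}
\sum_{\tau\in\T}\int_\tau a\,\ell_\tau^2\lesssim
\sum_I|I|\big(\delta(I)^2+\gamma^2y(I)^2\big)\lesssim|y|_S^2+\gamma^2\|y\|_S^2 .
\end{equation}
This bounds $\|v\|_A^2$. If $I$ is an active cell of any ridge, then
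$h_\tau\lesssim h_I$ on $O_I$, again by \eqref{eq:grade}. By \eqref{eq:Y} and
\eqref{eq:lip},
$|I|\|Y_I(v-w)\|_\Theta^2\lesssim\sum_\tau\int_{\tau\cap O_I}a\,\ell_\tau^2$.
Sum over the disjoint rings and use \eqref{eq:lipsum}.
\end{proof}

\section{Space Decomposition on Bisection Grids}\label{sec:dec}

\subsection{Subspaces and Levels}
The decomposition of \cite{CHXZ} consists of the coarse space $\V_0$ on $\T_0$,
the spaces $\V_i$ spanned by the nodal functions of $\T_i$ at
$p_i,p_{l_i},p_{r_i}$, and the spans of the single nodal functions of $\T$.
Dirichlet vertices are omitted. We denote all these spaces by $\V_\alpha$ and put
\[
\tn v^2=\inf\Big\{\sum_\alpha\|v_\alpha\|_A^2:\
v=\sum_\alpha v_\alpha,\ v_\alpha\in\V_\alpha\Big\}.
\]
Let $\omega_\alpha$ be the union of the vertex patches defining $\V_\alpha$, with
$\omega_0=\overline\Omega$. We assign an integer level $n_\alpha\ge0$ with
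$\operatorname{diam}\omega_\alpha\eqsim2^{-n_\alpha}$, and $n_0=0$.

The set $\omega_\alpha$ consists of $O(1)$ simplices of diameter
$\eqsim2^{-n_\alpha}$, on which $a$ is constant and each $u\in\V_\alpha$ is
affine. For $\alpha\ne0$, $u$ vanishes at some vertex of each of them, because
$p_i,p_{l_i},p_{r_i}$ are collinear. Thus
\begin{equation}\label{eq:inv}
\|a^{1/2}\nabla u\|_{L^\infty}^2\lesssim2^{dn_\alpha}\|u\|_A^2,\qquad
\text{and}\quad\|u\|_{0,a}\eqsim2^{-n_\alpha}\|u\|_A\ \text{ if }\alpha\ne0 .
\end{equation}

Let $\Phi$ be the set of all distinct nodal functions of $\T_0,\dots,\T_N$,
including those at Dirichlet vertices. Each $\phi\in\Phi$ has a vertex $p_\phi$
and a level $n_\phi\ge0$, with
$h_\phi:=2^{-n_\phi}\eqsim\operatorname{diam}\operatorname{supp}\phi$. Step $i$
creates three nodal functions and leaves those at the other vertices unchanged.
Different steps bisect different simplices, and simplices of one generation do not
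overlap. This gives the packing property
\begin{equation}\label{eq:pack}
\text{a ball of radius }2^{-n}\text{ meets }O(1)\text{ of the sets }
\omega_\alpha,\ \operatorname{supp}\phi\text{ of level }n .
\end{equation}

\subsection{Strengthened Cauchy--Schwarz Inequality}
Give each $\V_\alpha$ the inner product $A(\cdot,\cdot)$, and let
$\Pi:\bigoplus_\alpha\V_\alpha\to\V$ be the summation map. Then
$\Pi^*v=(P_\alpha v)_\alpha$, where $P_\alpha$ is the $A$-orthogonal projection
onto $\V_\alpha$. Put $\mathsf G=\Pi^*\Pi$. We need the strengthened
Cauchy--Schwarz inequality of \cite{CNX} in the following form.

\begin{lemma}\label{lm:scs}
The matrix of block norms $\|\mathsf G_{\alpha\beta}\|$, restricted to
$n_\alpha=n$ and $n_\beta=n'$, has spectral norm $\lesssim2^{-|n-n'|/2}$. In
particular, $\|\Pi\|\lesssim1$.
\end{lemma}
\begin{proof}
Let $j=n'-n\ge0$, $u\in\V_\alpha$ and $w\in\V_\beta$. By \eqref{eq:inv},
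$|A(u,w)|\le\|u\|_{A,\omega_\beta}\|w\|_A\lesssim2^{-jd/2}\|u\|_A\|w\|_A$. The
field $a\nabla u$ is constant on each simplex of $\omega_\alpha$, so $A(u,w)=0$
unless $\omega_\beta$ meets the boundary of one of them. By \eqref{eq:pack}, each
row has $O(2^{j(d-1)})$ nonzero entries and each column has $O(1)$. The Schur test
gives the bound.
\end{proof}

\subsection{Stable Space Decomposition}
Let $B_\phi$ be the ball of radius $C_0h_\phi$ around $p_\phi$, where the constant
$C_0$ is large enough for the inclusions used below. The next lemma is an $L^2$
version, with traces, of Dorronsoro's theorem on affine approximation \cite{Do}.

\begin{lemma}\label{lm:aff}
Let $v\in H^1(K)$. For the $\phi\in\Phi$ with $p_\phi\in K$ there are affine
functions $q_\phi^K$ such that the numbers
\[
\varepsilon_\phi^K=h_\phi^{-2}\|v-q_\phi^K\|_{L^2(K\cap B_\phi)}^2
+h_\phi^{-1}\|v-q_\phi^K\|_{L^2(\partial K\cap B_\phi)}^2
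\]
satisfy $\sum_\phi\varepsilon_\phi^K\lesssim|v|_{H^1(K)}^2$.
\end{lemma}
\begin{proof}
Subtract the mean and extend $v$ to $\mathbb R^d$ with
$\|v\|_{H^1(\mathbb R^d)}\lesssim|v|_{H^1(K)}$. Let $v_n$ be its Fourier
truncation to $|\xi|\le2^n$. For $n_\phi=n$, let $q_\phi^K$ be the first order
Taylor polynomial of $v_n$ at $p_\phi$. The Taylor remainder contributes at most
$Ch_\phi^{d+2}\sup_{B_\phi}|\nabla^2v_n|^2$ to $\varepsilon_\phi^K$. By the scaled
embedding $H^2\subset L^\infty$ and \eqref{eq:pack}, the sum of these terms over
level $n$ is at most
\[
C\,4^{-n}\int_{|\xi|\le2^n}|\xi|^4|\hat v|^2\,d\xi .
\]
The contribution of $v-v_n$ to level $n$ is at most
\[
C\int_{|\xi|>2^n}\big(4^n+2^{n/2}|\xi|^{3/2}\big)|\hat v|^2\,d\xi .
\]
Here the trace on a hyperplane was estimated by the Cauchy--Schwarz inequality in
the normal frequency $\xi_d$, using
$\int_{|\xi|>2^n}|\xi|^{-3/2}\,d\xi_d\lesssim2^{-n/2}$. Summed over $n$, both
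expressions are bounded by $C\int|\xi|^2|\hat v|^2\,d\xi$.
\end{proof}

\begin{theorem}[Stable Decomposition]\label{th:norm}
For all $v\in\V$,
\[
\|v\|_A^2+\Hh(v)\ \lesssim\ \tn v^2\ \lesssim\
\|v\|_A^2+\Hh(v)+(d-2)\|v\|_{0,a}^2 .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the lower bound.} Let $v=\sum v_\alpha$ and
$v^{(k)}=\sum_{n_\alpha=k}v_\alpha$. We claim that for each ridge
\begin{equation}\label{eq:decay}
\sum_{I\text{ of level }n}|I|\,\|Y_I(v^{(k)})\|_\Theta^2
\lesssim4^{-|n-k|}\sum_{n_\alpha=k}\|v_\alpha\|_A^2 .
\end{equation}
For $n<k$ this follows from the first estimate in \eqref{eq:Y}, the second in
\eqref{eq:inv}, and \eqref{eq:pack}. For $n\ge k$, the other estimates in
\eqref{eq:Y} and \eqref{eq:inv} give
$\|Y_I(v_\alpha)\|_\Theta^2\lesssim4^{-n}2^{dk}\|v_\alpha\|_A^2$. Each ring of
level $n$ meets $O(1)$ sets $\omega_\alpha$ of level $k$, and the cells whose
rings meet a given $\omega_\alpha$ have total weight $\lesssim2^{-k(d-2)}$. This
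proves \eqref{eq:decay}. Young's inequality now gives $\Hh(v)\lesssim\tn v^2$, and
Lemma~\ref{lm:scs} gives $\|v\|_A\lesssim\tn v$.

\emph{Step 2: a decomposition.} For $\phi\in\Phi$, let $K_\phi$ have the largest
coefficient among the $K\ni p_\phi$. Put $c_\phi=0$ if $p_\phi\in\Gamma_D$, and
$c_\phi=q_\phi^{K_\phi}(p_\phi)$ otherwise. Define the mismatch
\[
\mathcal M=\sum_{\phi\in\Phi}\ \sum_{K\ni p_\phi}
a_Kh_\phi^{d-2}\,|q_\phi^K(p_\phi)-c_\phi|^2 .
\]
Let $w_i=\sum c_\phi\phi$, summed over the nodal functions of $\T_i$. Then
\[
v=w_0+\sum_{i=1}^N(w_i-w_{i-1})+(v-w_N).
\]
In step $i$, let $\phi_l^-,\phi_r^-$ be the old and $\phi_l,\phi_r,\phi_m$ the new
nodal functions at $p_{l_i},p_{r_i},p_i$. Since $\phi_l^-=\phi_l+\frac12\phi_m$
and $\phi_r^-=\phi_r+\frac12\phi_m$,
\[
w_i-w_{i-1}=(c_{\phi_l}-c_{\phi_l^-})\phi_l^-+(c_{\phi_r}-c_{\phi_r^-})\phi_r^-
+\big(c_{\phi_m}-\tfrac12c_{\phi_l}-\tfrac12c_{\phi_r}\big)\phi_m\in\V_i .
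\]
We estimate the energy on each $K$. A nodal function $\phi$ vanishes on $K$ unless
$p_\phi\in K$, and then $\|\phi\|_{A,K}^2\lesssim a_Kh_\phi^{d-2}$. If $p_i\in K$,
then also $p_{l_i},p_{r_i}\in K$. So we may replace each $c_\phi$ by
$q_\phi^K(p_\phi)$, at the cost of terms of $\mathcal M$. The three coefficients
then become sums of point values of differences $q_\phi^K-q_\psi^K$. For the
third coefficient this uses
$2q_{\phi_m}^K(p_i)=q_{\phi_m}^K(p_{l_i})+q_{\phi_m}^K(p_{r_i})$. In each case
$K\cap B_\phi\cap B_\psi$ contains a simplex of diameter
$\eqsim h_\phi\eqsim h_\psi$. Equivalence of norms on affine functions gives
\[
h_\phi^{d-2}\sup_{B_\phi}|q_\phi^K-q_\psi^K|^2
\lesssim\varepsilon_\phi^K+\varepsilon_\psi^K .
\]

For a nodal function $\phi$ of $\T$, the function $v$ is affine on an element of
$\T$ in $K$ at $p_\phi$. Hence
$h_\phi^{d-2}|v(p_\phi)-q_\phi^K(p_\phi)|^2\lesssim\varepsilon_\phi^K$, which
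controls the nodal components of $v-w_N$. For a nodal function of $\T_0$ and the
mean $\bar v_K$ of $v$ on $K$, we have
$|q_\phi^K(p_\phi)-\bar v_K|^2\lesssim\varepsilon_\phi^K+|v|_{H^1(K)}^2$, which
controls $\|w_0\|_{A,K}$. Each $\phi$ is used $O(1)$ times, so
Lemma~\ref{lm:aff} yields
\[
\tn v^2\lesssim\|v\|_A^2+\mathcal M .
\]

\emph{Step 3: the mismatch.} Write $p=p_\phi$ and $h=h_\phi$, and recall that
$a_K\le a_{K_\phi}$. There is no mismatch if $p$ is interior to an element or to a
Neumann face of $\T_0$. Three cases remain.

(i) Let $p$ be interior to another face $F$ of $\T_0$. The traces of $v$ from the
two sides agree, or $v=0$ on $F\subset\Gamma_D$. Equivalence of norms on
$F\cap B_\phi$ bounds the term of $\mathcal M$ by
$C(a_K\varepsilon_\phi^K+a_{K_\phi}\varepsilon_\phi^{K_\phi})$.

(ii) Let $p$ be in the relative interior of a ridge $S$ (so $p=S$ if $d=2$). There
is a cell $I\ni p$, active or a leaf, with $h_I\eqsim h$. For $d=3$ take an edge
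in $S$ at $p$ of a grid $\T_i$ to which $\phi$ belongs. For $d=2$ take the level
$\min\{n_\phi,L_S\}$. Each cell is used $O(1)$ times. Let $\mu_K$ be the mean of
$X_I(v)$ over $\Theta_K$. It is an average of $v$ over a subset of $K\cap B_\phi$,
with density $\lesssim h^{-d}$. Equivalence of norms and the $L^1$ Poincar\'e
inequality on the convex set $K\cap B_\phi$ give
\[
h^{d-2}|q_\phi^K(p)-\mu_K|^2\lesssim\varepsilon_\phi^K
+h^{-d}\Big(\int_{K\cap B_\phi}|\nabla v|\Big)^2
\lesssim\varepsilon_\phi^K+\int_{K\cap B_\phi}\frac\rho h\,|\nabla v|^2 ,
\]
because $\int_{B_\phi}\rho^{-1}\lesssim h^{d-1}$. A point lies in $O(1)$ of these
balls on each level, and only if $h\gtrsim\rho$. So the last integrals sum to at
most $C|v|_{H^1(K)}^2$. What remains is $h^{d-2}a_K|\mu_K-\mu_{K_\phi}|^2$, or
$h^{d-2}a_K\mu_K^2$ if $S\subset\Gamma_D$. In both cases this is
$\lesssim|I|\|Y_I(v)\|_\Theta^2$. Active cells contribute $C\Hh(v)$, and leaves
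contribute $C\|v\|_A^2$ by Lemma~\ref{lm:res}.

(iii) Let $d=3$ and let $p$ be a vertex of $\T_0$. Then
$h|q_\phi^K(p)|^2\lesssim\varepsilon_\phi^K+h^{-2}\|v\|_{L^2(K\cap B_\phi)}^2$.
Summed over all $\phi$ at $p$, the last terms are bounded by
$C\int_Kv^2|x-p|^{-2}dx$. This is $\lesssim\|v\|_{H^1(K)}^2$ by extension and
Hardy's inequality in $\mathbb R^3$.

Altogether $\mathcal M\lesssim\|v\|_A^2+\Hh(v)+(d-2)\|v\|_{0,a}^2$.
\end{proof}

\section{Multilevel Preconditioners}\label{sec:main}

\subsection{BPX and Multigrid Preconditioners}
With exact subspace solvers, the BPX preconditioner is given by
$BA=\sum_\alpha P_\alpha$. The symmetric $V$-cycle is given by $\Id-BA=E^*E$,
where $E$ is the product of all $\Id-P_\alpha$ in a fixed order. Any order is
allowed. From now on $B$ is either of the two.

Let $\mathsf L$ be the strictly lower triangular part of $\mathsf G$ in the order
of the sweep, so that $\mathsf G=\Id+\mathsf L+\mathsf L^*$. The sweep is a
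Gauss--Seidel step for $\mathsf G$ (cf.\ \cite{GO}), that is,
$E=\Id-\Pi(\Id+\mathsf L)^{-1}\Pi^*$. Multiplying out, we find
\begin{equation}\label{eq:BA}
BA=\Pi\mathsf M\Pi^*,\qquad
\mathsf M=\begin{cases}\Id&\text{for BPX},\\
(\Id+\mathsf L^*)^{-1}(\Id+\mathsf L)^{-1}&\text{for the $V$-cycle.}\end{cases}
\end{equation}
Part (i) of the next lemma is the usual comparison of additive and multiplicative
methods \cite{GO,Zi}. Part (ii) uses the exponential weights of Combes and Thomas
\cite{CT}.

\begin{lemma}\label{lm:M}
{\rm(i)} Each $\lambda_j$ is comparable to the $j$th minimax value of
$\|v\|_A^2/\tn v^2$ on $\V$, and $\lambda_{\max}\eqsim1$.

{\rm(ii)} There are constants $s\in(0,\frac14]$ and $\Lambda\ge1$ such that, with
$\mathsf D=\operatorname{diag}(2^{sn_\alpha})$,
\[
\|\mathsf D\mathsf M\mathsf D^{-1}\|\le16,\qquad
\|\mathsf D\mathsf M\mathsf G\mathsf D^{-1}\|\le\Lambda,\qquad
\lambda_{\max}\le\Lambda .
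\]
\end{lemma}
\begin{proof}
Lemma~\ref{lm:scs} gives $\|\mathsf L\|\lesssim1$. The symmetric part of
$\Id+\mathsf L$ is $(\Id+\mathsf G)/2\ge\frac12\Id$, so
$\|(\Id+\mathsf L)^{-1}\|\le2$. Hence $\mathsf M\eqsim\Id$ and
$BA\eqsim\Pi\Pi^*$. Since $A((\Pi\Pi^*)^{-1}v,v)=\tn v^2$, the first claim
follows. The quotient is bounded on $\V$ and is at least $1$ on each $\V_\alpha$,
so $\lambda_{\max}\eqsim1$.

By Lemma~\ref{lm:scs},
$\|\mathsf D\mathsf L\mathsf D^{-1}-\mathsf L\|\lesssim
\sum_{j\ge0}(2^{sj}-1)2^{-j/2}\lesssim s$, and the same holds for $\mathsf L^*$.
Fix $s$ so that both norms are at most $\frac14$. Then each factor of $\mathsf M$
has norm at most $4$ after conjugation by $\mathsf D$, and
$\mathsf D\mathsf G\mathsf D^{-1}$ is bounded.
\end{proof}

\subsection{Eigenvalue Distribution}
Recall that $m_*=0$ for $d=2$ and $m_*=m_0$ for $d=3$.

\begin{theorem}\label{th:spec}
In the setting of Section~\ref{sec:pre}, let $a$ be any positive coefficient that
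is constant on the elements of $\T_0$, and let $\T$ be any grid. For the BPX and
$V$-cycle preconditioners,
\[
\lambda_j(BA)\lesssim\sigma_j\qquad\text{and}\qquad
\lambda_{j+m_*}(BA)\gtrsim\sigma_j
\]
for all $j\ge1$ for which the eigenvalue exists. Moreover,
$\kappa_{m_*}(BA)\eqsim R^2$, with $R$ given by \eqref{eq:R}.
\end{theorem}
\begin{proof}
For families $\mathbf y=(y_{S,i})$ of functions on active cells, put
\[
\E(\mathbf y)=\sum_{S,i}\big(|y_{S,i}|_S^2+\gamma_{S,i}^2\|y_{S,i}\|_S^2\big),
\qquad\|\mathbf y\|^2=\sum_{S,i}\|y_{S,i}\|_S^2 .
\]
The eigenvalues of $\E$ relative to $\|\cdot\|^2$ are exactly the numbers
$\gamma_{S,i}^2+\nu_{S,k}$.

For the upper bound we may assume that $\sigma_j$ is below a small constant, since
$\lambda_{\max}\lesssim1$. Let $\mathbf y$ lie in the span of the first $j$
eigenvectors of $\E$. Only the $O(1)$ components with $\gamma_{S,i}\le1$ can be
nonzero. Let $v$ be the sum of their extensions from Lemma~\ref{lm:ext}. Then
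\[
\|v\|_A^2\lesssim\sigma_j\|\mathbf y\|^2,\qquad
\Hh(v)^{1/2}\ge(1-C\sigma_j^{1/2})\|\mathbf y\|\ge\tfrac12\|\mathbf y\| .
\]
These $v$ form a space of dimension $j$, on which
$\|v\|_A^2\lesssim\sigma_j\tn v^2$ by Theorem~\ref{th:norm}. Now apply
Lemma~\ref{lm:M}(i).

For the lower bound, let $v\in\V$ and put $y_{S,i}(I)=(Y_I(v),g_{S,i})_\Theta$ on
active cells. Parseval's identity gives $\|\mathbf y\|^2=\Hh(v)$.
Lemma~\ref{lm:res} bounds all terms of $\E(\mathbf y)$ by $C\|v\|_A^2$, except the
differences $\Delta y_{S,i}$ at the roots. For a leaf $I$ we use here
$\|Y_{\hat I}\|_\Theta\le\|Y_{\hat I}-Y_I\|_\Theta+\|Y_I\|_\Theta$. The root terms
are bounded by $C\|v\|_{0,a}^2$, by \eqref{eq:Y}. At most $j-1$ linear conditions
on $v$ ensure that $\sigma_j\|\mathbf y\|^2\le\E(\mathbf y)$. If $d=3$, we add the
$m_0$ conditions that give \eqref{eq:PF}. Theorem~\ref{th:norm} then shows
$\tn v^2\lesssim\sigma_j^{-1}\|v\|_A^2$, as required.

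If $d=2$, we omit the root terms from $\E$ instead. This replaces \eqref{eq:nu2}
by $4\sin^2\frac{(2k-1)\pi}{4L_S+2}\eqsim k^2/L_S^2$, and so changes each
$\sigma_j$ by a bounded factor. The norm $\|v\|_{0,a}$ no longer appears, and no
further conditions are needed.

Finally, $\sigma_1\lesssim\lambda_{m_*+1}\lesssim\sigma_{m_*+1}\lesssim\sigma_1$
by Lemma~\ref{lm:bump}.
\end{proof}

\begin{corollary}\label{co:reg}
Let $\gamma(a)=\min\{1,\min_S\gamma_{S,1}\}$. Then
\begin{equation}\label{eq:sup}
\sup_\T\kappa_{m_*}(BA)\eqsim\gamma(a)^{-2}.
\end{equation}
On each grid,
\begin{equation}\label{eq:min}
\kappa_{m_*}(BA)\lesssim1+\max_S\min\{L_S,\gamma_{S,1}^{-1}\}^2 .
\end{equation}
If $d=2$, the two sides of \eqref{eq:min} are comparable, and the $V$-cycle
satisfies $1-\|\Id-BA\|_A\eqsim R^{-2}$.
\end{corollary}
\begin{proof}
We have $\nu_{S,1}\gtrsim L_S^{-2}$. If all cells of level less than $\ell$ are
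active, test functions depending only on $n$ in \eqref{eq:slice} give
$\nu_{S,1}\lesssim\ell^{-2}$. This applies with $\ell=L_S$ if $d=2$, and with
$\ell\to\infty$ under uniform refinement. For the $V$-cycle,
$\|\Id-BA\|_A=1-\lambda_1$.
\end{proof}

\begin{remark}
Since $L_S\lesssim1+L$, estimate \eqref{eq:min} contains \eqref{eq:old}. By
\eqref{eq:inv}, the inexact smoothers allowed for BPX in \cite{CHXZ} give an
equivalent multilevel norm. Theorem~\ref{th:spec} therefore holds for them too.
\end{remark}

\subsection{A Lower Bound for the PCG Method}
A polynomial $p$ in $BA$ can move information across about $\log p(-\Lambda)$
levels. This may be much more than its degree if $p$ has very small roots. The
next lemma shows that an excess of small roots can be removed.

\begin{lemma}\label{lm:poly}
Let $0<\mu\le\delta\le\frac12$, $\Lambda\ge1$ and
$\ell=\lceil2\sqrt{2\delta/\mu}\,\rceil$. Let $p$ have degree at most $k$, only
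positive roots, and $p(0)=1$. There is a polynomial $\tilde p$ with only positive
roots and $\tilde p(0)=1$ such that
\[
|\tilde p|\le\max\{|p|,\tfrac18\}\ \text{ on }[\mu,\Lambda],\qquad
\tilde p(-\Lambda)\le(8\Lambda/\delta)^{k+\ell}.
\]
\end{lemma}
\begin{proof}
Write $p=p_-p_+$, where $p_-$ collects the factors $1-\lambda/z$ with $z<\delta$.
Put $\beta=\prod_{z<\delta}(\delta/z)$. Then
$p_+(-\Lambda)\le(2\Lambda/\delta)^k$ and
$p(-\Lambda)\le(2\Lambda/\delta)^k\beta$. If $\beta\le(8\Lambda/\delta)^\ell$,
take $\tilde p=p$.

Otherwise take $\tilde p=qp_+$, where $q$ is the Chebyshev polynomial of degree
$\ell$ for $[\mu,2\delta]$, normalized by $q(0)=1$. On that interval
$|q|\le2e^{-4}<\frac18$ and $|p_+|\le1$. The bound
$|T_\ell(x)|\le(2\max\{1,|x|\})^\ell$ gives $|q|\le(8\Lambda/\delta)^\ell$ on
$[-\Lambda,\Lambda]$. On $[2\delta,\Lambda]$ we therefore have
$|q|\le\beta\le|p_-|$. Both claims follow.
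\end{proof}

\begin{theorem}\label{th:pcg}
There is a constant $c>0$ with the following property. For every $a$, $\T$ and $B$
as in Theorem~\ref{th:spec}, with exact subspace solvers, there is a right-hand
side whose solution $u\ne0$ is $A$-orthogonal to the first $m_*$ eigenvectors of
$BA$, and whose PCG iterates from $u_0=0$ satisfy
\[
\|u-u_k\|_A\ge\tfrac12\|u\|_A\qquad\text{for all }k\le cR .
\]
Consequently, over all solutions with this orthogonality, the largest number of
steps needed to reduce the error below one half of its initial value is
$\eqsim R\eqsim\kappa_{m_*}(BA)^{1/2}$.
\end{theorem}
\begin{proof}
The last statement follows from the first and \eqref{eq:cg}. We may assume that
$R$ exceeds any given constant, since otherwise a small $c$ leaves only $k=0$.

\emph{Step 1: a source on one level.} Take $S$, $n_*$ and $\mathcal Y$ from
Lemma~\ref{lm:bump}. For $y\in\mathcal Y$ put
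\[
b(v)=\sum_{I\text{ of level }n_*}|I|\,y(I)\,(Y_I(v),g_{S,1})_\Theta .
\]
Since $\dim\mathcal Y=m_*+1$, we can choose $y$ with $\|y\|_{S,n_*}=1$ so that $b$
vanishes on the first $m_*$ eigenvectors. Let $A(u,v)=b(v)$ for all $v\in\V$. The
extension $v$ of $y$ from Lemma~\ref{lm:ext} satisfies
$\|v\|_A+|b(v)-1|\lesssim R^{-1/2}$. Hence
\begin{equation}\label{eq:ularge}
\|u\|_A^2\gtrsim R .
\end{equation}
By \eqref{eq:decay}, the part of $\Pi^*u$ on level $j$ has norm
$\lesssim2^{-|j-n_*|}$. Thus
\begin{equation}\label{eq:rloc}
\|\mathsf D\Pi^*u\|\lesssim2^{sn_*}.
\end{equation}

\emph{Step 2: the solution reaches far beyond this level.} Let $n>n_*$ and
$v\in\V^{(n)}:=\sum_{n_\alpha\le n}\V_\alpha$. For a suitable constant $C_1$, $v$
is piecewise linear on $\overline\T_{dn+C_1}$, and the leaves of that grid have
levels between $n$ and $n+O(1)$. For each $t$, write $Y_I(v)$ on level $n_*$ as
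its value on the leaf containing $t$ minus $O(n-n_*)$ differences. Apply the
Cauchy--Schwarz inequality, integrate in $t$, and use Lemma~\ref{lm:res} on
$\overline\T_{dn+C_1}$. This gives $b(v)^2\lesssim(n-n_*)\|v\|_A^2$. So the
$A$-orthogonal projection of $u$ onto $\V^{(n)}$ has energy $\lesssim n-n_*$. In
view of \eqref{eq:ularge}, we can fix a constant $\eta>0$ such that, for large
$R$,
\begin{equation}\label{eq:far}
\dist_A(u,\V^{(n)})\ge\tfrac34\|u\|_A\qquad\text{for }n=n_*+\lceil\eta R\rceil .
\end{equation}

\emph{Step 3: polynomials stay near the source.} Let
$\tilde p(\lambda)=1-\lambda q(\lambda)$ have only positive roots. By
\eqref{eq:BA},
\[
u-\tilde p(BA)u=\Pi\mathbf c,\qquad\mathbf c=q(\mathsf M\mathsf G)\,\mathsf M\,\Pi^*u .
\]
The coefficients of $\tilde p$ alternate in sign. So Lemma~\ref{lm:M}(ii) and
\eqref{eq:rloc} give $\|\mathsf D\mathbf c\|\lesssim\tilde p(-\Lambda)2^{sn_*}$.
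Dropping the components of $\mathbf c$ with level greater than $n$, we obtain
\begin{equation}\label{eq:near}
\dist_A\big(u-\tilde p(BA)u,\ \V^{(n)}\big)\lesssim2^{-s\eta R}\,\tilde p(-\Lambda).
\end{equation}

\emph{Step 4: conclusion.} By Theorem~\ref{th:spec}, the eigenvalues occurring in
$u$ lie in $[\mu,\Lambda]$, where $\mu=c_1R^{-2}$. Apply Lemma~\ref{lm:poly} to
the PCG polynomial $p$, with a constant $\delta$ to be chosen. For large $R$ we
have $\mu\le\delta$, and $\ell\le1+C_2\sqrt\delta\,R$. From \eqref{eq:far} and
\eqref{eq:near},
\[
\tfrac34\|u\|_A\le\|u-u_k\|_A+\tfrac18\|u\|_A
+C\,2^{-s\eta R}(8\Lambda/\delta)^{k+\ell}.
\]
Choose $\delta$ with $C_2\sqrt\delta\log_2(8\Lambda/\delta)\le s\eta/4$, and then
$c$ with $c\log_2(8\Lambda/\delta)\le s\eta/4$. For $k\le cR$ the last term is
$\lesssim2^{-s\eta R/2}$. By \eqref{eq:ularge} it is at most $\frac18\|u\|_A$ when
$R$ is large.
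\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Quasi-monotone Coefficients}
The size of $\gamma(a)$ can be read off from the coefficient. A \emph{path around
$S$} is a sequence of elements $K\supset S$ in which consecutive elements share a
face. If $S\subset\Gamma_D$, the \emph{targets} are the elements with a Dirichlet
face containing $S$. Otherwise the target is one fixed element $K\supset S$ with
the largest coefficient. Put
\[
Q_S=\max_{K\supset S}\ \min_{\text{paths from $K$ to a target}}\
\max_{K'\text{ on the path}}\frac{a_K}{a_{K'}}\ \in[1,J(a)] .
\]
The case $Q_S=1$ is quasi-monotonicity around $S$ in the sense of \cite{DSW}.

\begin{corollary}\label{co:qm}
We have $\sup_\T\kappa_{m_*}(BA)\eqsim\gamma(a)^{-2}\eqsim\max_SQ_S$.
\end{corollary}
\begin{proof}
Integration along the paths gives $\|g-g_0\|_\Theta^2\lesssim Q_S\|g'\|_\Theta^2$,
where $g_0$ is a value of $g$ in the target sector, or $g_0=0$ if
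$S\subset\Gamma_D$. This is the weighted Poincar\'e inequality of \cite{PS}, and
it shows $\gamma_{S,1}^{-2}\lesssim Q_S$.

Conversely, let $Q_S>1$ and let $K$ attain the maximum. Consider the elements that
can be reached from $K$ by paths on which $a>a_K/Q_S$. None of them is a target.
Let $g$ equal $1$ on their sectors, decay linearly to $0$ over the nearer half of
each adjacent sector, and vanish elsewhere. Then $g$ is admissible,
$\|g'\|_\Theta^2\lesssim a_K/Q_S$ and $\|g\|_\Theta^2\gtrsim a_K$. If
$S\not\subset\Gamma_D$, then $g=0$ on the target sector, so the last bound
survives the subtraction of any constant. Thus $\gamma_{S,1}^2\lesssim1/Q_S$. Now
use \eqref{eq:sup}.
\end{proof}

The experiment in \cite{CHXZ} has two cubic inclusions that touch at one point.
There $Q_S=1$ on every edge and $m_0=2$. Hence $\kappa_2(BA)\eqsim1$ for all
contrasts and all grids, with no factor $L^2$.

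\subsection{Singular Edges}
Let $d=3$, and let all cells of $S$ of level less than $L_S$ be active. Expanding
\eqref{eq:slice} in Haar functions of $t$ splits the tree into paths with zero
values at both ends. There is one path of length $L_S$, and there are $2^n$ paths
of length $L_S-n-1$ for $0\le n\le L_S-2$. If $\gamma_{S,1}\le1/L_S$,
Theorem~\ref{th:spec} shows that at least $2^{\lfloor L_S/2\rfloor}$ eigenvalues
of $BA$ are $\lesssim L_S^{-2}$. In contrast, suppose that the active cells form a
bounded number of chains. Then $\nu_{S,1}\gtrsim1$ by Lemma~\ref{lm:tree}, and the
edge contributes only $O(1)$ to $R$, however singular and deeply refined it is.

\subsection{Grids that Resolve a Singularity}
\begin{corollary}\label{co:acc}
Let $d=2$, let $S$ be a vertex of $\T_0$, and put $\gamma=\gamma_{S,1}$,
$w=\rho^\gamma g_{S,1}(\theta)$ and $Z=Z_S\cap\{\rho<1\}$. If some $v\in\V$
satisfies $\|w-v\|_{A,Z}\le\frac12\|w\|_{A,Z}$, then
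$\kappa(BA)\gtrsim\gamma^{-2}$.
\end{corollary}
\begin{proof}
We may assume that $\gamma$ is small. The energy of $w$ in $\{\rho<h\}$ is
$\gamma h^{2\gamma}$. For $h=2^{-L_S}$, the elements of $\T$ at $S$ cut this set
into $O(1)$ sectors of area $\eqsim h^2$, on which $\nabla v$ is constant. By
\eqref{eq:gsup}, $a^{1/2}|\nabla w|\lesssim\gamma\rho^{\gamma-1}$. So the
projection of $a^{1/2}\nabla w$ onto sectorwise constant fields has squared norm
$\lesssim\gamma^2h^{2\gamma}$. It follows that
$\gamma/4\ge\gamma(1-C\gamma)h^{2\gamma}\ge\gamma h^{2\gamma}/2$. Hence
$L_S\ge1/(2\gamma)$, and Corollary~\ref{co:reg} applies.
\end{proof}

For Kellogg's checkerboard \cite{Ke}, with the values $J,1,J,1$ on four quadrants,
$Q_S=J$ at the center. On every grid as in Corollary~\ref{co:acc}, we conclude
that $\kappa(BA)\eqsim J$ and that the $V$-cycle has
$1-\|\Id-BA\|_A\eqsim J^{-1}$. In the worst case PCG needs $\eqsim\sqrt J$ steps
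to halve the error.

\section{Conclusion}
For coefficients resolved by the initial grid, the small eigenvalues of the local
multilevel preconditioners split into a part due to the differential equation and
a part due to the refinement. On grids that are fine enough at the ridges, the
effective condition number is of order $\gamma(a)^{-2}$, and PCG can stagnate for
a number of steps of order $\gamma(a)^{-1}$. The results have three limitations.
The constants depend on $\T_0$. In three dimensions, the lowest $m_0$ eigenvalues
are only bounded from above. The lower bound for PCG concerns the first halving of
the error for a worst case right-hand side, and it does not exclude faster
convergence afterwards.

\end{document}
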